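# Convergence vs. oscillation of the maximum likelihood estimator for misspecified Poisson mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Poisson mixture with an arbitrary mixing distribution on $[0,\infty)$ is fitted by maximum likelihood to i.i.d. counts whose distribution need not be a Poisson mixture. The model is identifiable and the estimator is unique for every sample. We ask whether it must converge. In the first part of the paper we show that it does, whatever the gaps in the support of the data, if the data have a finite exponential moment of a sufficiently large universal order.

In the second part we show that in general it does not. We construct a distribution with infinite support and $E\exp(\alpha\sqrt X)<\infty$, for some $\alpha>0$, which has a whole segment of pseudo-true mixing distributions. With probability one every point of this segment is a limit point of the exact maximum likelihood estimator, and the fitted probability of a zero count has no limit.

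## 1 Introduction

Fifty years ago Simar (1976) proved that the maximum likelihood estimator (MLE) of the mixing distribution of a Poisson mixture exists, is unique, and is consistent when the model is true. Here we study its behaviour when the model is false.

Let $p_\theta(k)=e^{-\theta}\theta^k/k!$ and $p_Q(k)=\int p_\theta(k)\,Q(d\theta)$, where $Q$ is a probability on $[0,\infty)$. The observations $X_1,X_2,\dots$ are i.i.d. with an arbitrary distribution $\mathbf q=(q_k)$ on $\mathbb N_0$. Denote by $S$ the support of $\mathbf q$ and by $p_{n,k}$ the observed frequencies. The MLE $\hat Q_n$ maximizes $\sum_kp_{n,k}\ln p_Q(k)$. It is the only probability satisfying

$$\sum_k p_{n,k}\,\frac{p_\theta(k)}{p_{\hat Q_n}(k)}\le1,\qquad\forall\,\theta\ge0 \tag{1.1}$$

(Simar (1976), Lindsay (1983)). An asymptotic MLE (AMLE) is a sequence which, almost surely, attains the maximum up to $o(1)$.

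Patilea, Rolin (1995), PR in what follows, proved in their Proposition 2.5 that every AMLE converges weakly to $Q_0$, almost surely, under the condition

**H2:** *There is a unique $Q_0$ such that $\liminf_{m\to\infty}\sum_{k\le m}q_k\ln(p_Q(k)/p_{Q_0}(k))<0$ for all $Q\ne Q_0$.*

Their Lemma 2.4 derives H2 from identifiability and $E\ln(X_1+1)<\infty$, by strict concavity. However, concavity determines $p_{Q_0}(k)$ only for $k\in S$, while identifiability uses all $k$. If $S$ is finite, uniqueness follows instead by counting zeros (Simar (1976), Lindsay, Roeder (1993)). The question left is whether *the values that the data can take determine the best fitting mixing distribution when $S$ is infinite and has gaps*, and, if not, whether the MLE still converges.

Later general results concern the fitted density. Patilea (2001) studied its convergence in misspecified convex models. Larsson, Ramdas, Ruf (2025) proved, with no condition on $\mathbf q$, that the reverse information projection exists and is $\mathbf q$-a.s. unique. Non-unique mixing distributions are known for bivariate normal mixtures (Soloff, Guntuboyina, Sen (2025)), where counting zeros is not possible, and even there almost every sample has a unique MLE (Wang (2026)). We know of no earlier answer to the question above.

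In section 2 we prove H2, for any $S$, under an exponential moment of large enough order. In section 3 we construct a distribution with all moments finite for which H2 fails and the MLE oscillates almost surely. In particular Lemma 2.4 a) of PR needs an additional assumption. Section 4 contains some remarks. The lemmas are proved in the Appendix.

## 2 Pseudo-true mixing distributions and light tails

Denote by $\mathcal Q$ the convex set of probabilities $Q_0$ such that

$$D(\theta)\stackrel{def}{=}\sum_{k\in S}q_k\,\frac{p_\theta(k)}{p_{Q_0}(k)}\le1,\qquad\forall\,\theta\ge0. \tag{2.1}$$

These are the *pseudo-true* mixing distributions. The next lemma is in substance known (see Patilea (2001) and Larsson, Ramdas, Ruf (2025)).

**LEMMA 2.1** *For any $\mathbf q$ the set $\mathcal Q$ is nonempty, and all its elements give the same probabilities $p_{Q_0}(k)$, $k\in S$. H2 holds if and only if $\mathcal Q$ has one element.*

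We use two classical rules (Pólya, Szegő (1976), Part V). Zeros are real and counted with multiplicity, and $\eta_1<\eta_2<\cdots$.

**D1)** A non-null finite sum $\sum_iP_i(x)e^{\eta_ix}$, with polynomials $P_i$, has fewer than $\sum_i(1+\deg P_i)$ zeros.

**D2)** A non-null convergent series $\sum_i\nu_ie^{\eta_ix}$ has no more zeros than $(\nu_i)$ has sign changes.

They give the following comparison of Sturm type.

**LEMMA 2.2** *Let $f=\sum_{i\le r}\nu_ie^{\eta_ix}$ and $\tilde f=\sum_{i\le r}\tilde\nu_ie^{\eta_ix}$ be non-null, with zeros $z_1<\dots<z_{r-1}$ and $\tilde z_1<\dots<\tilde z_{r-1}$, where $z_j\le\tilde z_j$ for all $j$. Then, for $y<z_1$ and $x>\tilde z_{r-1}$,*

$$\left|\frac{\tilde f(x)}{f(x)}\right|\le\left|\frac{\tilde\nu_r}{\nu_r}\right|\le\dots\le\left|\frac{\tilde\nu_1}{\nu_1}\right|\le\left|\frac{\tilde f(y)}{f(y)}\right| .$$

**PROPOSITION 2.3** *There is a universal constant $\alpha_0$ (the value 2500 will do) such that $E\exp(\alpha_0X_1)<\infty$ implies H2. In that case every AMLE converges weakly, almost surely, to the unique element of $\mathcal Q$.*

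**Proof:** Put $c_k=q_k/p_{Q_0}(k)$ on $S$ and $c_k=0$ elsewhere. Since $\int D\,dQ_0=1$, every $Q_0\in\mathcal Q$ is carried by $\{D=1\}$. If $D\equiv1$, then $S=\mathbb N_0$ and identifiability applies. Otherwise let $t_1<t_2<\cdots$ be the positive solutions of $D=1$. They are multiple zeros of the entire function $e^\theta(1-D(\theta))$, which is bounded by $2e^{|\theta|}$. By Jensen's formula their number in $(0,\rho]$ satisfies $n(\rho)\le2\rho$ for all $\rho\ge\rho_*$, for some $\rho_*\ge1$.

*Step 1.* We show that for $\rho\ge\rho_*$ the set $S$ has at least $n(\rho)$ points in $[1,20\rho]$. Suppose it has $l<n(\rho)$. Take a non-null combination $F$ of the first $2l+1$ functions among $t_1^x,xt_1^x,t_2^x,\dots$ with double zeros at these points. By D1 we may assume $F\ge0$. From $D(t_j)=1$ and $D'(t_j)=0$ we get $\sum_k(1-c_k)F(k)/k!=0$. As $c_0\le1$,

$$\sum_{1\le k\le20\rho}\frac{F(k)}{k!}\le\sum_{k>20\rho}c_k\frac{F(k)}{k!}. \tag{2.2}$$

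The sequence $F(k)\rho^{-k}$ satisfies a linear recurrence of order $2l+1\le4\rho$ with roots in $(0,1]$. Let $F^*>0$ be its maximum over $1\le k\le2l+1$. Newton interpolation of $z^{k-1}$ at the roots gives $F(k)\rho^{-k}\le F^*\sum_i\binom{k-1}i2^i\le3^kF^*$. Using $D(6\rho)\le1$, the right side of (2.2) is at most $F^*2^{-20\rho}e^{6\rho}$. The left side is at least $F^*4^{-4\rho}$, a contradiction. So the positive elements $s_1<s_2<\cdots$ of $S$ satisfy $s_j\le20\max(t_j,\rho_*)$.

*Step 2.* Fix $x\in(0,1)$. Let $f_J(\theta)=\theta^x+\sum_{j\le J}\xi_j\theta^{s_j}$ vanish at $t_1,\dots,t_J$. We show that, with $C$ independent of $J$,

$$|f_J(t)|\le Ce^{\alpha_0t},\qquad t>t_J. \tag{2.3}$$

For $i\ge0$ put $\rho_i=4^it_1$ and $b_i=200(\rho_i+\rho_*)$. Let $n_i\le b_i/25$ be the number of $j\le J$ with $t_j\in[\rho_i,4\rho_i)$. Let $T_i$ be the Chebyshev polynomial of degree $n_i-1$ of the interval $[\rho_i/2,\rho_i]$, with $T_i=0$ if $n_i=0$. Define

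$$H_{-1}(\theta)=\theta^x,\qquad H_i(\theta)=\theta^x\,T_i(\theta)\prod_{0\le l\le i}(3\theta/\rho_l)^{b_l}.$$

We have $|T_l|\le6^{n_l}$ on $[0,\rho_l]$ and $|T_l(\theta)|\le(8\theta/\rho_l)^{n_l}$ beyond. Also $8\theta/\rho_l\le(3\theta/\rho_{l+1})^7$ for $\theta\ge\rho_{l+1}/2$. Hence, at the $n_i$ alternation points of $T_i$, $|H_l/H_i|\le10^{-|l-i|}$ for all $l\neq i$.

With suitable signs, $f^*=H_{-1}+\sum_{i\ge0}\pm H_i$ therefore has $J$ positive zeros, the $j$-th being smaller than $t_j$. It has $J$ exponents besides $x$, the $j$-th being larger than $s_j$ by Step 1.

As a function of $x$, $f_J(t)$ is an exponential sum with zeros $s_1,\dots,s_J$ and last coefficient 1. As a function of $\ln t$, it has zeros $\ln t_1,\dots,\ln t_J$ and first coefficient 1. By Lemma 2.2 its modulus increases when the $s_j$ increase and when the $t_j$ decrease. Thus $|f_J(t)|\le|f^*(t)|$. There are $O(1+|\ln t|)$ non-null terms $H_i$, and each satisfies

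$$\ln|H_i(t)|\le|\ln t|+2\sum_{\rho_l\le t}b_l\ln(8t/\rho_l)\le2400\,t+O(1+\ln^2t).$$

This proves (2.3).

*Step 3.* Let $\mu$ be the difference of two elements of $\mathcal Q$. Then $M(x)=\sum_j\mu(\{t_j\})e^{-t_j}t_j^x$ vanishes at every $s_j$, so

$$M(x)=\sum_{j>J}\mu(\{t_j\})e^{-t_j}f_J(t_j).$$

Each $(c_kp_{t_j}(k))_k$ is a probability with mean $t_j$. Jensen's inequality gives $\sum_jQ_0(\{t_j\})e^{\alpha_0t_j}\le E\exp(\alpha_0X_1)$ for $Q_0\in\mathcal Q$. Let $J$ increase to the number of the $t_j$'s, finite or not. By (2.3), $M=0$ on $(0,1)$. So $\mu$ vanishes on $(0,\infty)$, and also at 0 since its total mass is zero. Now apply Lemma 2.1 and Proposition 2.5 of PR.

Q.E.D.

## 3 A distribution for which the MLE oscillates

We work on the square root scale $\theta=u^2/4$, $k=x^2/4$, allowing for the moment any real $k>0$. Put

$$K(u,x)=e^{k-\theta}(\theta/k)^k,\qquad g(x)=e^{-x^2/2}.$$

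For integer $k$, $K(u,x)=p_\theta(k)/p_k(k)$. We use the following elementary facts.

- $K(u,x)\le e^{-(u-x)^2/4}$ and $K(x,x)=1$.
- For $u\ge1$, each derivative of $K$ in $u$ is $O(e^{-(u-x)^2/5})$. For $u,x\ge1$, so is each partial derivative.
- As $w\to\infty$, $K(w+u,w+x)\to g(u-x)$ locally uniformly, with all derivatives.

For a measure $\kappa$ write $D_\kappa(u)=\int K(u,x)\,\kappa(dx)$. This will be the function (2.1). We prescribe the points where it touches 1, using a generalized Gauss quadrature.

**LEMMA 3.1** *For any $\mathbf u=(u_1,\dots,u_l)$ with $0<u_1<\dots<u_l$ there is a unique positive measure $\kappa_{\mathbf u}$, made of $l$ atoms in $(0,\infty)$, such that $D_{\kappa_{\mathbf u}}(u_i)=1$ and $D'_{\kappa_{\mathbf u}}(u_i)=0$ for all $i$. It depends continuously on $\mathbf u$, and $D_{\kappa_{\mathbf u}}\le1$ everywhere.*

We call the $u_i$ *contact points* and the atoms *nodes*. The matrix $(K(u_i,x_j))$ is invertible by D1, which is why the MLE is unique. We shall arrange that a corner entry of its inverse grows exponentially with $l$. The limiting infinite matrix then annihilates a summable signed measure.

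The growth comes from repeating an asymmetric pattern: a large cluster of contact points, with a smaller cluster on its left. The next lemma states what is needed about this pattern.

**LEMMA 3.2** *There exist an integer $N$, numbers $\Pi,h,w_0>0$, a closed cube $\mathcal U\subset\mathbb R^N$ with centre $\bar{\mathbf u}$ and half-side $h$, and a compact convex set $\mathcal X\subset\mathbb R^N$, with the following properties. The coordinates of any vector of $\mathcal U\cup\mathcal X$ lie in $[-\Pi/2+h,\Pi/2-h]$ and increase by steps of at least $h$. Call a* cell *with centre $w$ a pair formed of contact points in $w+\mathcal U$ and nodes in $w+\mathcal X$.*

*a) Take finitely many centres $w\ge w_0$, at least $\Pi$ apart, and let $\mathbf u$ consist of one vector of $w+\mathcal U$ for each centre. Then the nodes of $\kappa_{\mathbf u}$ complete these vectors into cells, and still do so if each node is moved by at most $h$. The masses of $\kappa_{\mathbf u}$ lie in $[h,1]$, and $D''_{\kappa_{\mathbf u}}\le-h$ at the contact points.*

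*b) Call a* block *a sequence of $L$ cells whose successive centres are exactly $\Pi$ apart, and put $r=LN$. Let $B_{ji}$ be the moduli of the entries of the inverse of $(g(u_i-x_j))_{i,j\le r}$, and let $G=B_{r1}$. With constants $c,C>0$ independent of $L$ and of the block,*

$$G\ge ce^L,\qquad B_{ji}\le CG,\qquad B_{ji}\le C^{\,r-i+1}, \tag{3.1}$$

*and the first partial derivatives of $\ln G$ in the $u_i$ and $x_j$ are bounded by $CL$.*

Consider now $J$ blocks, numbered from left to right, with corner entries $G_i$. Let $d_i>0$ be the distance from the last node of block $i-1$ to the first contact point of block $i$. We say that the blocks form a *chain* if

$$\Gamma_i\stackrel{def}{=}G_i\,g(d_i)\in[15,17],\qquad 2\le i\le J. \tag{3.2}$$

We take $L$ large, and then consider only chains lying to the right of a sufficiently large $w(L)$.

Let $\mathbf A=(K(u,x))$ be the matrix of a chain, with rows indexed by contact points and columns by nodes. Vectors are split according to the blocks, and $\|\cdot\|$ is the sum of the moduli of the entries. In the rest of this section constants may depend on $L$, but not on $J$.

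**LEMMA 3.3** *a) For any chain, the row vector $\mu^*$ defined by $\mu^*\mathbf A=(0,\dots,0,1)$ satisfies $c\le\|\mu_J^*\|\le C$ and*

$$c\,14^{\,l-i}\le\|\mu^*_i\|/\|\mu^*_l\|\le C\,18^{\,l-i},\qquad i\le l\le J. \tag{3.3}$$

*b) If $\nu\mathbf A=z$ with $\|z_i\|\le8^{J-i}$ for all $i$, then $\nu=\lambda\mu^*+\tilde\nu$, where $|\lambda|\le C$ and $\|\tilde\nu_i\|\le C8^{J-i}$.*

The gaps between blocks let us add one block at a time while keeping the nodes at integer values of $k$.

**LEMMA 3.4** *There are node vectors $\mathbf x_1,\mathbf x_2,\dots$, all of whose coordinates have $x^2/4\in\mathbb N$, with the following property. For each $J$ there are contact points $\mathbf u^J$ which form a chain with $\mathbf x_1,\dots,\mathbf x_J$, and $\kappa^J\stackrel{def}{=}\kappa_{\mathbf u^J}$ has exactly these nodes. Moreover*

$$\|\mathbf u_i^{J+1}-\mathbf u_i^J\|+\|\kappa_i^{J+1}-\kappa_i^J\|\le40^{\,i-J},\qquad i\le J. \tag{3.4}$$

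We can now prove the main result.

**PROPOSITION 3.5** *There exist $\alpha>0$, a distribution $\mathbf q$ on $\mathbb N_0$ with $E\exp(\alpha\sqrt{X_1})<\infty$, and two pseudo-true mixing distributions $Q_{-1},Q_1$ with $p_{Q_{-1}}(0)\ne p_{Q_1}(0)$, such that, with probability one, every convex combination of $Q_{-1}$ and $Q_1$ is a weak limit point of the MLE sequence $\{\hat Q_n\}$. In particular H2 fails and, almost surely, neither $\hat Q_n$ nor $p_{\hat Q_n}(0)$ converges.*

**Proof:** *Step 1: the distribution.* By (3.4) each contact point $u^J$ has a limit $u$, and each mass $\kappa_x^J$ has a limit $\kappa_x\in[h,1]$. In block $i$ the errors are $O(40^{i-J})$. By dominated convergence $D_\kappa\le1$, with equality at the limiting contact points.

Normalize the vectors $\mu^*$ of the successive chains so that their first block has norm 1. Take a coordinatewise limit $\mu$ along a subsequence. The numbers $\omega_i=\|\mu_i\|$ satisfy the bounds (3.3), and

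$$\sum_u\mu_uK(u,x)=0\quad\text{at every node }x. \tag{3.5}$$

Summing against $\kappa$ gives $\sum_u\mu_u=0$.

For $|\tau|\le1$ let $Q_\tau$ give to each contact point $u$ of block $i$, that is to $\theta=u^2/4$, the mass

$$Q_\tau(u)=\frac{2\omega_i+\tau\mu_u}{2r\sum_l\omega_l}.$$

This is a probability. Let $\mathbf q$ give to each node $x$, that is to $k=x^2/4$, the mass

$$q(x)=\kappa_x\sum_uQ_\tau(u)K(u,x).$$

By (3.5) this does not depend on $\tau$. It is a probability because $D_\kappa=1$ at the contact points. The function (2.1) of $Q_\tau$ is $D_\kappa$, so $Q_\tau\in\mathcal Q$. In block $i$ we have $c\omega_i\le q(x)\le C\omega_i\le C14^{-i}$ and $x\le Ci$. Hence $E\exp(\alpha\sqrt{X_1})<\infty$ for small $\alpha$.

*Step 2: a stability estimate.* Let $\mathbf A^J$ be the matrix of the $J$-th chain. We show that, for large $J$,

$$\nu\mathbf A^J=z,\quad\|z_i\|\le\omega_J8^{J-i}\ \ \forall i\quad\Longrightarrow\quad\|\nu_i\|\le C\omega_i\ \ \forall i. \tag{3.6}$$

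By (3.5), each entry of $(\mu_1,\dots,\mu_J)\mathbf A^J$ is bounded by

$$C\sum_{l\le J}\omega_l40^{l-J}+\sum_{l>J}\omega_l\le C\omega_J. \tag{3.7}$$

Lemma 3.3 b) then gives $\|\mu_i/\omega_J-\lambda\mu_i^*\|\le C8^{J-i}$ for some $\lambda$. At $i=J-j$ this implies $c14^j\le C|\lambda|18^j+C8^j$. With $j$ large and fixed we get $|\lambda|\ge c$. Therefore $\omega_J\|\mu_i^*\|\le C\omega_i$ for all $i$, and (3.6) follows from Lemma 3.3 b).

*Step 3: oscillation.* Fix $\tau$ and a weak neighbourhood $\mathcal N$ of $Q_\tau$. Let $Q^J$ be $Q_\tau$ conditioned on the first $J$ blocks, with each $u$ moved to $u^J$. Define a probability on the nodes of these blocks by

$$q^J(x)=\kappa_x^J\sum_uQ^J(u^J)K(u^J,x).$$

As in (3.7), $|q^J(x)-q(x)|\le C\omega_J$ at these nodes. Consequently

$$\chi^2\stackrel{def}{=}\sum_x\frac{(q^J(x)-q(x))^2}{q(x)}\le C\omega_J^2\sum_{i\le J}\omega_i^{-1}+C\omega_J\le C\omega_J.$$

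Take $n=\lceil a/\omega_J\rceil$. Let $\mathcal E$ be the event that the first $n$ observations lie in the first $J$ blocks, and that their frequencies satisfy $|p_n(x)-q^J(x)|\le\zeta\omega_J8^{J-i}$ at every node of every block $i\le J$. If the sample is drawn from $q^J$, Chebyshev's inequality gives

$$P_{q^J}(\mathcal E^c)\le C\sum_{i\le J}\frac{\omega_i}{n\zeta^2\omega_J^2\,64^{J-i}}\le\frac C{a\zeta^2}.$$

Given $\zeta$, choose $a$ so that this is at most $1/2$. By the Cauchy–Schwarz inequality,

$$P_{\mathbf q}(\mathcal E)\ge P_{q^J}(\mathcal E)^2(1+\chi^2)^{-n},$$

which is bounded away from zero as $J\to\infty$.

On $\mathcal E$ we can compute the MLE. Solve the square system $\sum_u\pi_uK(u^J,x)=p_n(x)/\kappa_x^J$. By (3.6), $|\pi_u-Q^J(u^J)|\le C\zeta\omega_i$ in block $i$, so all $\pi_u$ are positive if $\zeta$ is small. Summing the system against $\kappa^J$ gives $\sum_u\pi_u=1$. For the probability with masses $\pi_u$ at the points $u^J$, the left side of (1.1) is $D_{\kappa^J}\le1$. This probability is therefore $\hat Q_n$. It belongs to $\mathcal N$ if $\zeta$ is small and $J$ is large.

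Thus the event $\{\hat Q_n\in\mathcal N\text{ infinitely often}\}$ has positive probability. It is invariant under finite permutations of the observations, so by the Hewitt–Savage law its probability is one. Apply this to a countable base of open sets meeting the segment.

*Step 4: the zero probability.* Write $\theta_u=u^2/4$, let $\theta_1$ be the smallest of these, and put $f(s)=\sum_u\mu_ue^{-\theta_u}(\theta_u/\theta_1)^s$. We need $f(0)\ne0$.

The corresponding function of the $J$-th chain has $rJ$ terms and $rJ-1$ zeros, the first being $s_1=\min S>0$. By Rolle's theorem and D1 its derivative has no zero on $(-\infty,s_1]$. Hence the limit $f$ is monotone on $[0,s_1]$, and $f(s_1)=0$. If $f(0)=0$, then $f$ vanishes on an interval and $\mu=0$, which is false.

Q.E.D.

## 4 Concluding remarks

The pseudo-true mixing distributions can even be mutually singular. In Step 1 replace $Q_\tau$ by the normalized positive part of $\mu$. By (3.5) the normalized negative part gives the same $\mathbf q$, so both are pseudo-true, and the moment condition still holds.

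For Poisson mixtures, the conclusion of Lemma 2.4 a) of PR holds when $S$ is finite, when $S=\mathbb N_0$, and under the condition of Proposition 2.3. The condition $E[X_1\ln(X_1+1)]<\infty$, from which H2 is deduced in their Proposition 3.3, is not enough. We have not decided whether their smooth estimator converges in our example.

The constants in the construction are very large, so the example concerns what can be proved under misspecification and not what happens in moderate samples. We do not know where, between the tail conditions of Propositions 2.3 and 3.5, the change of behaviour occurs.

## References

DE BOOR C. (1982) The inverse of a totally positive bi-infinite band matrix, *Trans. Amer. Math. Soc.* **274**, 45-58.

ITZYKSON C., ZUBER J.-B. (1980) The planar approximation II, *J. Math. Phys.* **21**, 411-421.

KARLIN S. (1968) *Total Positivity*, Stanford University Press.

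KARLIN S., STUDDEN W. (1966) *Tchebycheff Systems*, New York: Interscience.

LARSSON M., RAMDAS A., RUF J. (2025) The numeraire e-variable and reverse information projection, arXiv:2402.18810.

LINDSAY B. (1983) The geometry of mixture likelihoods: a general theory, *Ann. Statist.* **11**, 86-94.

LINDSAY B., ROEDER K. (1993) Uniqueness of estimation and identifiability in mixture models, *Canad. J. Statist.* **21**, 139-147.

PATILEA V. (2001) Convex models, MLE and misspecification, *Ann. Statist.* **29**, 94-123.

PATILEA V., ROLIN J.-M. (1995) Smooth vs. likelihood estimation for a class of mixtures of discrete distributions, Institute of Statistics, Louvain-la-Neuve.

PÓLYA G., SZEGŐ G. (1976) *Problems and Theorems in Analysis II*, Springer.

SIMAR L. (1976) Maximum likelihood estimation of a compound Poisson process, *Ann. Statist.* **4**, 1200-1209.

SOLOFF J., GUNTUBOYINA A., SEN B. (2025) Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood, *J. Roy. Statist. Soc. B* **87**, 1-32.

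SZEGŐ G. (1975) *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc.

WANG H. (2026) Almost-sure uniqueness of the Gaussian location NPMLE, arXiv:2609.23903.

## A Appendix

### Proof of Lemma 2.1

Take a realization along which $p_{n,k}\to q_k$ for all $k$, and a vague limit point $Q_0$ of $\hat Q_n$. Fatou's lemma in (1.1) gives (2.1). Integrating (2.1) against $Q_0$ shows that $Q_0$ has mass one.

If $Q_0,Q_1\in\mathcal Q$ and $y_k=p_{Q_1}(k)/p_{Q_0}(k)$, then $\sum q_k(y_k+1/y_k)\le2$. So $y_k=1$ on $S$.

Let $Q_0\in\mathcal Q$. Since $\ln y\le y-1$, the series $\sum q_k\ln(p_Q(k)/p_{Q_0}(k))$ converges in $[-\infty,0]$. It is zero only if $p_Q=p_{Q_0}$ on $S$, that is, only if $Q\in\mathcal Q$. So a distribution satisfies the inequality in H2 exactly when it is the only element of $\mathcal Q$.

Q.E.D.

### Proof of Lemma 2.2

Moving the zeros one at a time, starting with the last, we may assume that only $z_j$ and $\tilde z_j$ differ. By D2 the coefficients alternate, so we may assume that all $\lambda_i=\tilde\nu_i/\nu_i$ are positive.

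For any $\lambda$, $\tilde f-\lambda f$ has at most one zero besides the $r-2$ common ones. So $\tilde f/f$ is one-to-one off its pole $z_j$. It therefore increases from $\lambda_1$ to $+\infty$ on the left of $z_j$, increases from $-\infty$ to $\lambda_r$ on the right, and $\lambda_r\le\lambda_1$.

By D2 the sequence $(\lambda_i-\lambda)\nu_i$ has at least $r-2$ sign changes. So, for any $\lambda$ different from the $\lambda_i$, the sequence $\lambda_i-\lambda$ changes sign at most once. Thus $(\lambda_i)$ is monotone.

Q.E.D.

### Proof of Lemma 3.1

Put $\theta_i=u_i^2/4$. The conditions say that a positive measure $\sum_{j\le l}a_j\varepsilon_{k_j}$ integrates the $2l$ functions $\theta_i^k$, $k\theta_i^k$ in the same way as $\sum_k\varepsilon_k/k!$, where $\varepsilon_k$ is the unit mass at $k$. By D1 these functions form a Chebyshev system.

The moments of a measure with infinite support are interior to the moment cone of $[0,\infty)$, hence to that of some compact interval. An interior point has a representation by $l$ interior atoms, the lower principal representation (Karlin, Studden (1966), Chapter II). D1 gives uniqueness. It also shows that the Jacobian in $(a_j,k_j)$ is nonsingular, whence continuity.

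Finally, the coefficients of $e^\theta-\sum a_j\theta^{k_j}$ have at most $2l$ sign changes. By D2 its only positive zeros are the $l$ double ones. It is positive for large $\theta$, so it is nonnegative.

Q.E.D.

### Proof of Lemma 3.2

Let $m$ be a large multiple of 20, and put

$$N=m^2+m,\qquad M=m^2+m/10,\qquad\Delta=m^{1/4},\qquad\Pi=4m+2\Delta .$$

Let $I=(-2m-\Delta/2,\,2m+\Delta/2)$. The pattern will have $m$ contact points near $-3m/2$ and $m^2$ near 0. Let $z_1<\dots<z_M$ be the zeros of the Hermite polynomial $He_M$, orthogonal for the weight $g$. In Steps 1 and 2 constants are absolute, and *negligible* means $O(m^{-p})$ for every $p$.

We use standard facts on Hermite functions (Szegő (1975), Chapters 5–7). Let $\psi_j$ be the orthonormal basis of $L^2(\mathbb R)$ in which $\psi_j/g$ is a polynomial of degree $j$. Then

$$g(u-x)=\pi^{1/4}e^{-u^2/4}\sum_j\frac{(u/\sqrt2)^j}{\sqrt{j!}}\,\psi_j(x),\qquad|\psi_j(x)|\le g\big((|x|-\sqrt{2j+1})_+\big). \tag{A.1}$$

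The inequality follows from $|\psi_j|\le1$ and the maximum principle for $\psi_j''=(x^2-2j-1)\psi_j$.

The function $Y=He_M\,e^{-x^2/4}/\sqrt{M!}$ satisfies $Y''+(M+\frac12-x^2/4)Y=0$, with $|Y|\le1$ and $|Y'|\le Cm$. Its successive extrema increase in modulus with $|x|$, so they all exceed $1/m$ in modulus. Sturm's comparison theorem gives three more facts: the $z_j$ are at least $1/m$ apart, $O(m^{7/8})$ of them have modulus above $2m-9\Delta$, and $z_{M-1}>2m-\Delta$.

**Step 1: location of the nodes.** *Let $\kappa$ be a positive measure on $\mathbb R$ with $g*\kappa\le1$. Suppose that $1-g*\kappa$ vanishes to order at least $2m^2$ at 0 and at least $2m$ at $-3m/2$. Then $\kappa$ has at least $N$ support points in $I$, and at least $N+1$ if one of these orders is exceeded. If it has exactly $N$, say $x_1<\dots<x_N$, then*

$$x_{N-j}>z_{M-j-1},\qquad0\le j\le m^2. \tag{A.2}$$

The argument is of Chebyshev–Markov–Stieltjes type, combined with the Bargmann expansion (A.1). Put $\sigma=dx/\sqrt{2\pi}$, so that $1-g*\kappa=g*(\sigma-\kappa)$. The mass of $\kappa$ on a unit interval is at most $e^{1/2}$, so $\int|\psi_j|\,d(\sigma+\kappa)\le C\sqrt{j+1}$. Write $a=2m^2$ and $\gamma_j=\prod_{i\le j}(1+i/a)^{-1/2}$. Then $\gamma_j\ge1/e$ for $j\le2m+1$.

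The hypothesis gives $\int F\,d\kappa=\int F\,d\sigma$ for

$$F(x)=P(x)g(x)+R(x)g(x+3m/2),$$

with polynomials of degrees less than $2m^2$ and $2m$. One more degree is allowed where the order is exceeded.

Normalize $\|F\|_2=1$. By (A.1), for $j\ge1$ the coefficient of $\psi_{a+j}$ in $F$ is $\tilde R(j)(-3/4)^j\gamma_j$, where $\tilde R$ is a polynomial of degree at most $2m$. All coefficients have modulus at most 1. Lagrange interpolation at $1,\dots,2m+1$ then gives $|\tilde R(j)|\le(Cj)^{2m}$. So the coefficient is at most $(7/8)^j$ for $j\ge m\ln^2m$. It follows that $\sup|F|\le Cm^2$, hence $\int|F|\,d\sigma\ge c/m^2$, and that $\int_{I^c}|F|\,d\kappa$ is negligible.

Suppose $\kappa$ had only $l$ support points in $I$, fewer than claimed. In a space of the above form of dimension $2l+1$, choose $F$ with double zeros at these points. By D1 we may take $F\ge0$. Then $\int F\,d\sigma=\int_{I^c}F\,d\kappa$, a contradiction.

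For (A.2) put $\beta_j=\int\psi_j\,d(\sigma-\kappa)$, which vanishes for $j<a$. Take $u=2m\zeta$ in (A.1). The function $\sum_j\beta_{a+j}\gamma_j\zeta^j$ is bounded by $Cm^3$ on the unit disc and has a zero of order at least $2m$ at $-3/4$. By Schwarz's lemma it is at most $Cm^3(10/11)^{2m}$ on $|\zeta|=1/2$. Since $2^{1/5}(10/11)^2<1$, Cauchy's estimate shows that $\beta_j$ is negligible, uniformly for $j\le a+m/5=2M$.

Suppose $x_{N-j}\le z\stackrel{def}{=}z_{M-j-1}$. Let $P$ have degree $M-1$ and vanish at $z_1,\dots,z_{M-j-1}$ and at $x_{N-j+1},\dots,x_N$, with $\int P^2g\,d\sigma=1$. Put $F=(x-z)P^2g$. The Gauss–Hermite formula gives $\int F\,d\sigma\ge z_{M-j}-z\ge1/m$.

On the other hand $\int|F|\,d\sigma\le Cm$, by the three-term recurrence. So $F$ is a combination of $\psi_0,\dots,\psi_{2M-1}$ with coefficients $O(m)$. Hence $\int F\,d(\sigma-\kappa)$ and $\int_{I^c}|F|\,d\kappa$ are negligible. As $F\le0$ at $x_1,\dots,x_N$, this is a contradiction.

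**Step 2: a decaying function with many sign changes.** Let $R$ be the Chebyshev polynomial of degree $m-1$ of $[-2m-3\Delta-1,\,-2m-3\Delta]$, with alternation points $e_1<\dots<e_m$.

Choose $m^2+1$ consecutive zeros of $He_M$ in $[-2m+9\Delta,\,2m-2\Delta]$. Let $e_{m+1}<\dots<e_N$ be the extremal points of $Y$ between them, and put $e_{N+1}=e_1+\Pi$. The largest chosen zero is at most $z_{M-2}$, and $e_{N+1}<z_{M-1}$. So (A.2) implies

$$x_j>e_{j+1},\qquad1\le j\le N. \tag{A.3}$$

Let $P$ be $He_M/\sqrt{M!}$ divided by the factors $x-z_j$ of all its zeros except the $m^2-1$ inner chosen ones. Fewer than $m$ factors are removed. The facts on $Y$ give $|P(x)|e^{-x^2/4}\le e^{Cm\ln m}$ everywhere, and $|P(x)|e^{-x^2/4}\ge e^{-Cm\ln m}$ at $e_{m+1},\dots,e_N$. Choose the signs of $R$ and $P$ so that each has sign $(-1)^j$ at its own points $e_j$. Define

$$V_0(x)=e^{m^2/8+4m\Delta}R(x)\,g(x+3m/2),\qquad W_0(x)=e^{m^2}P(x)\,g(x).$$

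For $l\in\mathbb Z$ put $V_l(x)=e^{-lm\Delta}V_0(x-l\Pi)$, and define $W_l$ in the same way.

Consider the period $-\Pi\le x\le0$, and write $x=-2m+v\Delta$ and $\delta=\Delta/m$. Up to $o(1)$, the logarithms of $|W_{-1}|$, $|V_0|$, $|W_0|$, divided by $m\Delta$, are at most

$$-1-v-\frac{\delta(v+2)^2}4,\qquad4+\frac v2-\frac{\delta v^2}2,\qquad v-\frac{\delta v^2}4 .$$

Each bound is attained, up to $o(1)$, at the alternation points of its own function. These points have $v\le-4$, $v=-3+o(1)$ and $v\ge9$, respectively. In each case the corresponding expression is at least 2 and exceeds the other two by at least $1/2-o(1)$. All the other $V_l,W_l$ together are $O(e^{-cm^2})$ on this period.

Thus at each point $e_j+l\Pi$ one term exceeds twice the sum of the moduli of all the others. Since $N$ is even, $\sum_{l=1}^L(V_l+W_l)$ alternates in sign at the $LN$ points $e_j+l\Pi$, $j\le N$, $1\le l\le L$. From now on $m$ is fixed.

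We can write $W_0(x)$ as the residue at 0 of $\phi(u)g(x-u)u^{-m^2}$, where $\phi$ is a polynomial with $\phi(0)\ne0$. Replace $u^{m^2}$ by $\prod(u-u_i)$, with distinct $u_i$ within $\eta$ of 0, and sum the residues. This gives a combination of the $g(x-u_i)$ with nonzero coefficients. It differs from $W_0$ by $o(1)e^{-x^2/4}$ as $\eta\to0$. Do the same for $V_0$ at $-3m/2$. For small $\eta$, not depending on $L$, the alternation persists when each cell is treated in this way with its own points.

**Step 3: proof of a).** Take any sequence of vectors $\mathbf u$, each containing $m$ points within $\eta$ of $w-3m/2$ and $m^2$ points within $\eta$ of $w$, where $\eta\to0$ and $w\to\infty$. Since $D_{\kappa_{\mathbf u}}\le1$, the masses of unit intervals are uniformly bounded. Along a subsequence, the measures translated by $-w$ converge vaguely to some $\kappa$, and $D_{\kappa_{\mathbf u}}(w+\cdot)\to g*\kappa$ with all derivatives. By Rolle's theorem Step 1 applies to $\kappa$. Hence, for small $\eta$ and large $w$, there are at least $N$ nodes in $w+I$.

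Now let $\mathbf u$ be a union of such patterns, with centres at least $\Pi$ apart. The intervals $w+I$ are disjoint and there are as many nodes as contact points. So each interval contains exactly $N$ nodes, and there are no others.

Repeat the limit argument with this knowledge. The limit has exactly $N$ support points in $I$, so the nodes converge to distinct points, with positive masses, satisfying (A.3). Also the two orders of vanishing are exact, so the divided differences of $D_{\kappa_{\mathbf u}}$ of orders $2m$ and $2m^2$ on the two clusters stay away from zero. Consequently there are $\eta,w_0,h_0>0$ such that, in every cell:

- the masses and the spacings of the nodes are at least $h_0$;
- $x_j-w\ge e_{j+1}+h_0$;
- $-D''_{\kappa_{\mathbf u}}(u_i)\ge h_0\prod(u_i-u_l)^2$, the product being over the other points of the same cluster.

The masses are at most 1 because $K(x,x)=1$. Take for $\bar{\mathbf u}$ any $N$ distinct points within $\eta/2$ of the two clusters, and put

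$$\mathcal X=\{\mathbf x:\ |x_j|\le2m+3\Delta/4,\ \ x_{j+1}-x_j\ge h,\ \ x_j\ge e_{j+1}\}.$$

For small $h$ this proves a).

**Step 4: splitting a determinant.** Let $Z=\det(g(u_i-x_l))$, where both sequences increase by steps of at least $h$. Let $Z'$ and $Z''$ be the principal minors on the first $j$ indices and on the remaining ones. Then

$$c(h)\,Z'Z''\le Z\le Z'Z''. \tag{A.4}$$

The upper bound is the Hadamard–Fischer inequality for totally positive matrices (Karlin (1968)). For the lower bound we may replace the kernel by $e^{ux}$.

Let $Z_p$ be the leading minors. The ratio $Z_{p+1}/Z_p$ is the value at $x_{p+1}$ of an exponential sum with zeros $x_1,\dots,x_p$ and last coefficient 1. By Lemma 2.2, $Z/Z'=\prod_{p\ge j}Z_{p+1}/Z_p$ decreases when $x_1,\dots,x_j$ move to the right. By transposition the same holds for $u_1,\dots,u_j$. By reflection, $Z/Z''$ decreases when the remaining points move to the left.

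So $Z/(Z'Z'')$ is smallest when all steps equal $h$. There Vandermonde's formula gives

$$\frac Z{Z'Z''}=\prod_{i\le j<l}\big(1-e^{-h^2(l-i)}\big)\ge\prod_{p\ge1}\big(1-e^{-h^2p}\big)^p>0 .$$

**Step 5: proof of b).** Step 2 gives a function $\sum_i\nu_ig(u_i-x)$, with $|\nu_i|$ of exact order $e^{-lm\Delta}$ in cell $l$. It has $r-1$ zeros, the $j$-th to the left of $x_j$. The last row of the inverse matrix gives the combination vanishing at $x_1,\dots,x_{r-1}$. By Lemma 2.2, $B_{ri}/|\nu_i|$ is nonincreasing in $i$. Also $B_{rr}\ge1$ by (A.4). Hence

$$G\ge ce^L,\qquad B_{rj}\ge c,\qquad B_{ri}\le CB_{rj}\quad(j\le i). \tag{A.5}$$

Write $Z[\,\cdot\,;\cdot\,]$ for the minor with given rows and columns, and $Z[\,\cdot\,]$ for a principal minor. The diagonal entries $g(u_j-x_j)$ are bounded below. By Cramer's rule and (A.4),

$$\begin{aligned}
ZB_{j1}&\le Z[2..j;\,1..j{-}1]\ Z[j{+}1..r], & ZB_{rj}&\le Z[1..j{-}1]\ Z[j{+}1..r;\,j..r{-}1],\\
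ZG&\ge c\,Z[2..j;\,1..j{-}1]\ Z[j{+}1..r;\,j..r{-}1], & Z&\ge c\,Z[1..j{-}1]\ Z[j{+}1..r].
\end{aligned}$$

Thus $B_{j1}B_{rj}\le CG$, and $B_{j1}\le CG$ by (A.5). The matrix $B$ is totally positive, by Jacobi's formula for the minors of an inverse (compare de Boor (1982)). So $B_{ji}\le B_{j1}B_{ri}/B_{r1}\le CG$.

Splitting both determinants in Cramer's rule at every index between $i$ and $j$ gives $B_{ji}\le C^{|i-j|+1}$. For $j\le i$ we also have $B_{ji}\le B_{jj}B_{ri}/B_{rj}\le C$. This completes (3.1).

Finally translate the block into $[0,CL]$. The Harish-Chandra formula (Itzykson, Zuber (1980)) states that

$$\det(e^{u_ix_j})=\text{const}\cdot\prod_{i<j}(u_j-u_i)(x_j-x_i)\int e^{\operatorname{tr}(\operatorname{diag}(u)\,U\operatorname{diag}(x)\,U^*)}\,dU,$$

the integral being over the unitary group. Each first logarithmic derivative is therefore $O(L)$. Apply this to the two determinants whose ratio is $G$.

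Q.E.D.

### Proof of Lemma 3.3

In this proof and the next, $c$ and $C$ do not depend on $L$. The letter $\epsilon$ denotes quantities bounded by $Ce^{-c\sqrt L}$, uniformly in $J$ and in the chain. By (3.1) and (3.2), $c\sqrt L\le d_i\le C\sqrt L$.

Let $A_{il}$ be the submatrices of $\mathbf A$ corresponding to the blocks, and let $\mathbf e=(0,\dots,0,1)$. We first show that, for $l\ne i$,

$$A_{ii}^{-1}A_{il}=\mathbf 1_{\{l=i-1\}}\,\Gamma_i\,v_i\mathbf e+R_{il},\qquad\|R_{il}\|\le\epsilon\,100^{-|i-l|}, \tag{A.6}$$

where $v_i$ is a column with $\|v_i\|\le CL$ and last entry $\pm1$.

For fixed $L$ the blocks and gaps range over a compact set, up to translation. So by the choice of $w(L)$ we may replace $K$ by $g$ in $A_{ii}$ and $A_{i,i\pm1}$. The corner entry of $A_{i,i-1}$ is $g(d_i)$, and its other entries sum to $O(e^{-hd_i})g(d_i)$. Since $B_{ji}\le CG$, this gives (A.6) for $l=i-1$, with $v_i$ the first column of the inverse divided by $G_i$. For $l=i+1$, the last bound in (3.1) gives

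$$\|A_{ii}^{-1}A_{i,i+1}\|\le Cr\sum_{p\ge0}C^{p+1}e^{-(c\sqrt L+hp)^2/5}\le\epsilon. \tag{A.7}$$

For $|i-l|\ge2$ the norm is at most $e^{CL-cL^2(i-l)^2}$. This proves (A.6).

Let $\nu\mathbf A=z$ and put $y_i=\nu_iA_{ii}$. The norms of $y_i$ and $\nu_i$ are comparable, with constants depending on $L$. By (A.6),

$$y_i=z_i-\Gamma_{i+1}(y_{i+1}v_{i+1})\,\mathbf e-\sum_{l\ne i}y_lR_{li}, \tag{A.8}$$

without the middle term for $i=J$. Let $a_i$ be the last entry of $y_i$. Let $b_i=\|z_i\|+\sum_{l\ne i}\|y_l\|\,\|R_{li}\|$, where for $i=J$ the last entry of $z_J$ is omitted. Then

$$\|y_i-a_i\mathbf e\|\le b_i\quad(i\le J),\qquad\big|\,|a_i|-\Gamma_{i+1}|a_{i+1}|\,\big|\le b_i+CLb_{i+1}\quad(i<J). \tag{A.9}$$

a) Take $\nu=\mu^*$ and put $\Omega_i=\max_l\|y_l\|50^{-|i-l|}$. Then $b_i\le\epsilon\Omega_i$, so

$$\big|\,\|y_i\|-\Gamma_{i+1}\|y_{i+1}\|\,\big|\le\epsilon\min(\Omega_i,\Omega_{i+1}).$$

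Suppose the maximum defining $\Omega_i$ is attained at $l$. Then $\Omega_l=\|y_l\|$, so the neighbours of $y_l$ have norm at least $\|y_l\|/18$. If $l\ne i$, the neighbour on the side of $i$ would give a larger value. Hence $\Omega_i=\|y_i\|$ for all $i$, and $\|y_i\|/\|y_{i+1}\|\in[14,18]$. Equation (A.8) for $i=J$ gives $|\,\|y_J\|-1|\le\epsilon$. Note also that $a_1\ne0$.

b) Choose $\lambda$ so that $\tilde\nu=\nu-\lambda\mu^*$ has $a_1=0$. This changes only the last entry of $z$, so (A.9) holds for $\tilde\nu$. Put $\Omega=\max_i\|y_i\|8^{i-J}$, so that $b_i\le(1+\epsilon\Omega)8^{J-i}$. Then

$$|a_{i+1}|\le|a_i|/15+CL(1+\epsilon\Omega)8^{J-i}.$$

As $a_1=0$ and $8<15$, we get $\Omega\le CL(1+\epsilon\Omega)$, that is $\Omega\le CL$. The last entry of (A.8) for $i=J$ now gives $|\lambda|\le CL$.

Q.E.D.

### Proof of Lemma 3.4

We need an estimate for column vectors. In a chain of $J$ blocks,

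$$\mathbf A\xi=z,\quad\|A_{ii}^{-1}z_i\|\le40^{i-J}\ \ \forall i\quad\Longrightarrow\quad\|\xi_i\|\le CL\,40^{i-J}\ \ \forall i. \tag{A.10}$$

Indeed, let $\Omega=\max_i\|\xi_i\|40^{J-i}$ and let $a_i$ be the last entry of $\xi_i$. By (A.6), $\|\xi_i+\Gamma_ia_{i-1}v_i\|\le(1+\epsilon\Omega)40^{i-J}$, the second term being absent for $i=1$. Induction gives $|a_i|\le2(1+\epsilon\Omega)40^{i-J}$. So $\Omega\le CL(1+\epsilon\Omega)$, which proves (A.10).

Each block will be created with contact points $w+\bar{\mathbf u}$ in its cells, with nodes as in Lemma 3.2 a), and with $\Gamma_i=16$ if $i\ge2$. By the derivative bound in Lemma 3.2 b), the blocks form a chain as long as each stays within $2L^{-2}$ of its initial position. The passage from $J$ to $J+1$ will move block $i$ by at most $\epsilon40^{i-J}$. So the total displacement of a block stays below $L^{-2}$, and (3.4) holds. Suppose that the $J$-th chain has been constructed.

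*Step 1: making room.* Let $\kappa'$ be a measure with masses at most 1 on the nodes of a further block, lying at distance at least $c\sqrt L$ to the right. Let $t$ run from 0 to 1. Keeping the old nodes fixed, we move the old masses $\kappa$ and the contact points so that $D_\kappa+tD_{\kappa'}$ keeps the value 1 and the derivative 0 at these points. This is the differential equation

$$\mathbf A\dot\kappa=-D_{\kappa'}(\mathbf u),\qquad\dot u=-\frac{D'_{\dot\kappa}(u)+D'_{\kappa'}(u)}{D''_\kappa(u)+tD''_{\kappa'}(u)}. \tag{A.11}$$

While the displacements are below $L^{-2}$ in each block, we have a chain, the masses exceed $h/2$, and the denominators are below $-h/2$. As in (A.7), $\|A_{ii}^{-1}D_{\kappa'}(\mathbf u_i)\|\le\epsilon40^{i-J}$. By (A.10) the speeds in block $i$ are at most $\epsilon40^{i-J}$. So the solution exists up to $t=1$. Its final contact points $\mathbf u(\kappa')$ depend continuously on $\kappa'$.

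*Step 2: adding a block.* Let $[d_-,d_+]$ be the range of $\sqrt{2\ln(G/16)}$ over all blocks. Take $d$ in this interval, and $\mathbf u'$ with $\|\mathbf u_i'-\mathbf u_i^J\|\le L^{-3}$ for $i\le J$. Append to $\mathbf u'$ the contact points $w+\bar{\mathbf u}$ of a new block, the first at distance $d$ from the last old node.

Form the measure of Lemma 3.1 for all these points. By Lemma 3.2 a) its last $r$ nodes complete the new block. Let $\kappa'$ be its restriction to these nodes, and let $G'$ be the corner entry of the new block. The map

$$(\mathbf u',d)\longmapsto\big(\mathbf u(\kappa'),\ \sqrt{2\ln(G'/16)}\,\big)$$

sends a compact convex set continuously into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, consider the old part of the measure just formed and the measure on the old nodes given by Step 1. They have the same values of $D$ and $D'$ at the $rJ$ points of $\mathbf u'$. Their difference has at most $2rJ$ atoms, so it vanishes by D1. We have obtained a chain of $J+1$ blocks, with the old nodes unchanged and $\Gamma_{J+1}=16$.

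*Step 3: rounding.* Move each new node at constant speed to the nearest point of $2\sqrt{\mathbb N}$, which is at distance $O(1/w(L))$. Keep the old nodes fixed, and let all masses and contact points follow as in (A.11). The forcing term is now $\sum_x\kappa_x\dot x\,\partial_xK(u,x)$, summed over the new nodes. For $w(L)$ large, (A.10) again bounds the speeds in block $i$ by $\epsilon40^{i-J}$.

By the uniqueness in Lemma 3.1, the final measure is $\kappa_{\mathbf u^{J+1}}$, where $\mathbf u^{J+1}$ are the final contact points. This completes the induction. The first chain is obtained by applying Step 3 to a single block.

Q.E.D.
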